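# Dimension and Regularity Thresholds for Generic Boundedness of Kuhn-Tucker Multipliers under a Closed Set Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Zhang characterized nonempty bounded Kuhn-Tucker multiplier sets by two constraint qualifications: (CQ1), which uses the contingent cone of the constraint set $S\subseteq\mathbb R^n$, and (CQ2), which uses its adjacent cone. We ask when these hold at all locally weak efficient solutions, for almost all linear perturbations of the objectives and almost all right-hand sides. For linear objective and constraint functions and an arbitrary closed $S$, the answer depends on the dimension. With one objective, (CQ1) is guaranteed exactly when $n\le3$, and (CQ2) exactly when $n\le2$. With several objectives, the bounds are $2$ and $1$. For linear data, one objective and $n\ge4$, (CQ1) is restored if the contingent cones approximate $S$ with an error of order $2(n-2)/(n-1)$. For locally Lipschitz data, one objective and $n\ge2$, the corresponding order is $2n/(n+1)$, required of both $S$ and the directional expansions of the constraints. Neither exponent can be lowered.

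**Keywords** Constraint qualifications · Boundedness of Kuhn-Tucker multipliers · Contingent and adjacent cones · Upper convexificators · Genericity

## 1 Introduction and Preliminaries

A constraint qualification is a hypothesis on a solution that is not yet known, so it is useful to know when it holds for almost all problems. Gauvin (Ref. [1]) proved that the Mangasarian-Fromovitz qualification characterizes nonempty bounded multiplier sets in smooth programming. Nguyen, Strodiot and Mifflin (Ref. [2]) treated locally Lipschitz programs, and Durea, Dutta and Tammer (Ref. [3]) studied bounded multipliers for vector problems. Li and Zhang (Ref. [4]) used upper convexificators to obtain characterizations for multiobjective problems with an arbitrary set constraint. Their qualifications (CQ1) and (CQ2) are necessary, so they cannot be weakened at an individual solution. One may still hope to dispense with them after a generic perturbation.

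This is possible for sufficiently regular data. Spingarn and Rockafellar (Ref. [5]) deduced from Sard's theorem that $C^n$ constraints on $\mathbb R^n$ are qualified for almost all right-hand sides. Drusvyatskiy, Ioffe and Lewis (Ref. [6]) and Bolte, Hochart and Pauwels (Ref. [7]) proved generic qualification for semialgebraic problems. For scalar Lipschitz problems, Clarke (Ref. [8]) showed that multipliers exist for almost all right-hand sides, but this does not bound the multiplier set.

In this paper, we determine how far generic boundedness extends in the setting of Ref. [4]. For linear objective and constraint functions, Theorem 2.1 gives the largest dimension in which each qualification is generic for every closed constraint set:

| | (CQ1) | (CQ2) |
|---|---|---|
| one objective | 3 | 2 |
| several objectives | 2 | 1 |

Theorem 3.1 concerns one objective. It gives the exact order of regularity that makes (CQ1) generic in higher dimensions, both for linear and for locally Lipschitz data. The critical orders are below $2$, and they are themselves sufficient. In particular, there is a $C^1$ surface in $\mathbb R^4$ on which a linear objective with one linear inequality has unbounded multipliers for an open set of objectives and right-hand sides.

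Several classical ideas enter the proofs. Lemma 1.1 is Clarke's argument. Diagonal shifts of the right-hand side were used in Ref. [7]. The planar case of (CQ1) is essentially a theorem on contingents in Saks (Ref. [9], Chap. IX). Lemma 3.1 uses a rescaled form of Minty's parametrization (Ref. [10]). Example 2.1 and Lemma 3.2 build on Whitney's function with an interval of critical values (Ref. [11]). The additional difficulty here is to make the critical points optimal for a whole open set of objectives.

We now fix the notation. Let $S\subseteq\mathbb R^n$ be closed, and let $f_1,\dots,f_p,g_1,\dots,g_q:\mathbb R^n\to\mathbb R$ be locally Lipschitz. For $a=(a_1,\dots,a_p)\in(\mathbb R^n)^p$ and $b\in\mathbb R^q$, consider

$$
(\mathrm P_{a,b})\qquad \text{Min }\big(f_i(x)-\langle a_i,x\rangle\big)_{i=1}^p\quad\text{s.t.}\quad g_j(x)\le b_j\ \ (j=1,\dots,q),\quad x\in S .
$$

A *solution* means a locally weak efficient solution: a feasible $x$ such that no nearby feasible point makes all the objectives strictly smaller. The set of active indices is $J(x)$. The data are *linear* if all $f_i$ and $g_j$ are linear. We write $\mathbf 1=(1,\dots,1)$ and use $|\cdot|$ for both the Euclidean norm and Lebesgue measure.

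The contingent and adjacent cones are

$$
T(S,x)=\{v\mid \liminf_{r\downarrow0}r^{-1}\operatorname{dist}(x+rv,S)=0\},\qquad
A(S,x)=\{v\mid \lim_{r\downarrow0}r^{-1}\operatorname{dist}(x+rv,S)=0\}.
$$

A closed set $\partial^*g(x)$ is an *upper convexificator* of $g$ at $x$ if its support function majorizes the lower Dini derivative $g^-(x;\cdot)$. It is *semiregular* if the support function majorizes the upper Dini derivative $g^+(x;\cdot)$. All convexificators below are bounded. The qualifications are:

(CQ1) some $v\in T(S,x)$ satisfies $\langle\xi,v\rangle<0$ for all $\xi\in\partial^*g_j(x)$, $j\in J(x)$;

(CQ2) the same holds with $v\in A(S,x)$.

Let $K$ be a closed convex cone with negative polar $K^-$. The multiplier set $\Lambda(K,x)$ consists of the nonnegative $(\alpha,\beta)$ such that $\sum_i\alpha_i=1$ and

$$
0\in\sum_i\alpha_i\big(\operatorname{co}\partial^*f_i(x)-a_i\big)+\sum_{j\in J(x)}\beta_j\operatorname{co}\partial^*g_j(x)+K^- .
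$$

Theorems 2.1 and 3.1 of Ref. [4] give the following at a solution $x$. If the convexificators are semiregular and $v$ satisfies (CQ1), then $\Lambda(K,x)$ is nonempty and bounded whenever $v\in K\subseteq T(S,x)$. If (CQ1) fails, then $\Lambda(K,x)$ is empty or unbounded for every $K\subseteq T(S,x)$. Both statements also hold for (CQ2) and $A(S,x)$.

There is a choice of semiregular convexificators satisfying (CQ1) if and only if

$$
\exists v\in T(S,x):\quad g_j^+(x;v)<0\quad\forall j\in J(x). \tag{1}
$$

Necessity is clear. For sufficiency, let $L$ be a local Lipschitz constant of $g_j$. The set $\{\xi\mid|\xi|\le L,\ \langle\xi,v\rangle\le g_j^+(x;v)\}$ has support function

$$
w\mapsto\inf_{r\ge0}\,[r g_j^+(x;v)+L|w-rv|]\ \ge\ g_j^+(x;w).
$$

The same argument applies to (CQ2). If $g_j$ is differentiable at $x$, then $\nabla g_j(x)\in\operatorname{co}\partial^*g_j(x)$ for every upper convexificator. Thus a qualification that fails for the gradients fails for every choice.

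**Definition 1.1** Let $s>1$.

(a) (CQ1) is *generic* if, for almost every $(a,b)$, condition (1) holds at every solution of $(\mathrm P_{a,b})$. For (CQ2), replace $T(S,x)$ by $A(S,x)$.

(b) The set $S$ has *order $s$* if, at every $x\in S$,
$$\operatorname{dist}(x'-x,T(S,x))=O(|x'-x|^s)\quad\text{as }x'\to x\text{ in }S.$$

(c) A locally Lipschitz function $g$ has *order $s$* if it is directionally differentiable and, at every $x$,
$$g(x')=g(x)+g'(x;x'-x)+O(|x'-x|^s)\quad\text{as }x'\to x.$$

The constants in (b) and (c) may depend on $x$. Closed convex sets have every order. Functions and submanifolds of class $C^{1,s-1}$, with $1<s\le2$, have order $s$. Finite unions of sets preserve the order, as do finite sums, maxima and minima of functions.

The triples $(x,a,b)$ for which $x$ solves $(\mathrm P_{a,b})$ form a Borel set. Condition (1) and its adjacent version are also Borel, since the Dini derivatives of $g_j$ and of $\operatorname{dist}(\cdot,S)$ are Borel in $x$ and Lipschitz in $v$. Hence the exceptional sets in Definition 1.1(a) are analytic, and Fubini's theorem applies to them.

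**Lemma 1.1** *Let $X$ be compact, let $h,G:X\to\mathbb R$ and $y:X\to\mathbb R^d$ be continuous, and put $h_a=h-\langle a,y(\cdot)\rangle$. There is a Borel set of pairs $(a,t)$, null in $t$ for each fixed $a$, outside which the following holds. If $x$ minimizes $h_a$ on $\{G\le t\}$ and $G(x)=t$, then, for some integer $\lambda\ge1$,*

$$
h_a(x')\ge h_a(x)-\lambda|G(x')-G(x)|\qquad\forall x'\in X. \tag{2}
$$

*Proof* The function $V(a,t)=\inf\{h_a(x)\mid x\in X,\ G(x)\le t\}$ is lower semicontinuous. For fixed $a$, it is nonincreasing and bounded below. So, at almost every $t$ where it is finite, it has a finite derivative, and some $\lambda$ satisfies
$$V(a,t')\ge V(a,t)-\lambda|t'-t|\qquad\forall t'.$$
By monotonicity it suffices to test rational $t'$, so this condition is Borel. Taking $t'=G(x')$ gives (2). □

## 2 Generic Boundedness for Arbitrary Closed Sets

In this section the data are linear. We write the perturbed objectives as $\langle c_i,x\rangle$ and use $(c,b)$ as the parameter.

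**Theorem 2.1** *Let the data be linear and let $S\subseteq\mathbb R^n$ be closed.*

(a) *If $p=1$, then (CQ1) is generic for $n\le3$, and (CQ2) is generic for $n\le2$.*

(b) *For every $p$, (CQ1) is generic for $n\le2$, and (CQ2) is generic for $n=1$.*

(c) *The bounds in (a) are sharp, and those in (b) are sharp for every $p\ge2$. In each larger dimension, there are a closed set $S$ and one linear constraint such that the qualification fails at a solution for every $(c,b)$ in a nonempty open set.*

*Proof* (a), (b) We first reduce to one constraint. The qualifications hold when no constraint is active, so fix a nonempty active set $J$. If the $g_j$, $j\in J$, are linearly dependent, then $(b_j)_{j\in J}$ lies in a proper subspace, which is null. Otherwise fix $b$ and put

$$
\Pi=\{x\mid g_j(x)-b_j\text{ has the same value }t(x)\text{ for all }j\in J\}. \tag{3}
$$

This affine space has dimension $n-|J|+1$, and $t(\cdot)$ is a nonconstant affine function on it. A solution for the right-hand side $b+t\mathbf 1$ with active set $J$ also solves the problem on $S\cap\Pi$ with the single constraint $t(x)\le t$. The cones of $S\cap\Pi$ are contained in those of $S$, so either qualification for the reduced problem implies the same qualification for the original one.

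By Fubini's theorem, we may therefore assume that the only constraint is $t\le b$, where $t$ is the last coordinate, and that it is active.

*(CQ2) for $n=1$.* Almost every $b\in S$ is a density point of $S$, and at such a point $A(S,b)=\mathbb R$.

*(CQ2) for $n=2$, $p=1$.* Fix $c$ such that $z=\langle c,x\rangle$ and $t$ are coordinates. Every solution is a global solution within some closed ball $U$ with rational center and radius. Fix $U$, and put
$$V(t)=\inf\{z\mid(z,t')\in S\cap U,\ t'\le t\}.$$
The solution is $x=(V(b),b)$, and $b$ belongs to the Borel set $Z=\{t\mid(V(t),t)\in S\}$. Almost every $b\in Z$ is a density point of $Z$ at which the monotone function $V$ is differentiable. For such $b$, we have $-(V'(b),1)\in A(S,x)$, which gives (CQ2).

For (CQ1), we use the following assertion. *Let $E\subseteq S$ consist of points $x$ with $T(S,x)\subseteq\{v\mid v_n\ge0\}$. Suppose that a real linear function $y$ and a constant $C$ satisfy*

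$$
|x-x'|\le C(|y-y'|+|t-t'|)\qquad\forall x,x'\in E. \tag{4}
$$

*Then $t(E)$ is null.*

Indeed, at each $x\in E$ we have $t'-t\ge-o(|x'-x|)$ as $x'\to x$ in $S$. Thus $E$ is a countable union of sets $E'$ on which $|t-t'|\le|x-x'|/(2C)$. On such a set, (4) gives $|x-x'|\le2C|y-y'|$. Hence $t=\varphi(y)$ on $E'$ for some Lipschitz function $\varphi:\mathbb R\to\mathbb R$, and
$$\varphi(y')-\varphi(y)\ge-o(|y'-y|)\quad\text{as }y'\to y\text{ within }y(E').$$
All but countably many points of $y(E')$ are two-sided accumulation points of this set. Therefore $\varphi'=0$ almost everywhere on $y(E')$. Since $\varphi$ is Lipschitz, $\varphi(y(E'))$ is null, which proves the assertion.

*(CQ1) for $n=2$.* Inequality (4) holds with $y$ the first coordinate, whatever the objectives are.

*(CQ1) for $n=3$, $p=1$.* Fix $c$ such that $z=\langle c,x\rangle$ and $t$ are independent, and complete them to coordinates $(y,z,t)$. By Lemma 1.1, for almost every $b$, each solution $x$ with $t=b$ lies in a closed rational ball $U$ such that, for some integer $\lambda$,
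$$z'\ge z-\lambda|t'-t|\qquad\forall x'\in S\cap U.$$
For fixed $U$ and $\lambda$, any two such points satisfy $|z-z'|\le\lambda|t-t'|$, and hence (4). The assertion applies to those at which (CQ1) fails. There are countably many pairs $(U,\lambda)$, so (a) and (b) follow.

(c) Adding objectives preserves weak efficiency, and replacing $S$ by $\{0\}\times S$ raises the dimension. Four cases therefore suffice. Example 2.1 treats (CQ1) with $(p,n)=(2,3)$. Example 2.2 treats (CQ2) with $(p,n)=(1,3)$ and $(2,2)$. Theorem 3.1(c), whose proof does not use the present theorem, treats (CQ1) with $(p,n)=(1,4)$. □

In both examples the constraint is $t\le b$, with $b\in[0,1]$, and $\Delta$ denotes the increment from $x$ to $x'$.

*Example 2.1* Let $S\subset\mathbb R^2\times\mathbb R$ be the compact set of points

$$
(y,t)=\Big(\sum_{k\ge1}3^{-k}e_k,\ \sum_{k\ge1}4^{-k}(2e_{k1}+e_{k2})\Big),\qquad e_k=(e_{k1},e_{k2})\in\{0,1\}^2 .
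$$

If two sequences first differ at $k$, then $|\Delta y|\ge3^{-k}/2$ and $|\Delta t|\le4^{1-k}$. Thus every contingent direction has last coordinate zero, and (CQ1) fails wherever the constraint is active.

Let $c_1,c_2$ be positive multiples of $(-1,\eta_1,-\gamma_1)$ and $(-1,\eta_2,-\gamma_2)$, where $\eta_1>1$, $\eta_2<-1$ and $\gamma_1,\gamma_2>0$. Let $x\in S$ correspond to the lexicographically greatest base-4 expansion of $b$.

Suppose that a feasible $x'$ lowers both objectives. Since $\Delta t\le0$, this gives $\Delta y_1>|\Delta y_2|$. Let $k$ be the first index at which the two sequences differ. If $e'_{k1}<e_{k1}$, then $\Delta y_1<0$. If $e'_{k1}=e_{k1}$, then $|\Delta y_1|\le3^{-k}/2\le|\Delta y_2|$. Hence $e'_{k1}>e_{k1}$. The expansion of $t'$ is then lexicographically greater than the chosen one, so $t'>b$, a contradiction. Thus $x$ is a solution.

The next example separates the two qualifications. Its sets satisfy (CQ1) generically for the problems considered, but their directions of decrease of $t$ change with the scale.

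*Example 2.2* Put $\kappa_j=4^{-j^2}$ and $\delta_j=2^{-j}\kappa_j$. Let $S\subset\mathbb R^3$ be the compact set of points

$$
(y,z,t)=\Big(\sum_{j\ge1}\kappa_jB_j,\ \frac12\sum_{j\ge1}\kappa_jB_j^2,\ t\Big),
$$

where $t\in[0,1]$, $B_j\in[-2,2]$ and $\kappa_jB_j-(-1)^jt\in\delta_j\mathbb Z$.

Take as objective a positive multiple of $z-ay-\gamma t$, with $|a|<1$ and $\gamma>1$. Up to a constant, $z-ay$ equals $\frac12\sum_j\kappa_j(B_j-a)^2$. For fixed $t$, the minimum of this sum is

$$
m(t)=\frac12\sum_j\kappa_jd_j(t)^2,\qquad d_j(t)=\operatorname{dist}\big(a,\ (-1)^jt/\kappa_j+2^{-j}\mathbb Z\big).
$$

The function $d_j$ is at most $2^{-j-1}$ and has Lipschitz constant $1/\kappa_j$. So $m$ has Lipschitz constant $1/2$, and $m(t)-\gamma t$ is strictly decreasing. Every global solution therefore has $t=b$.

We show that every $v=(v_y,v_z,v_t)\in A(S,x)$ has $v_t=0$, so that (CQ2) fails. Put $r_k=(\kappa_{k+1}\delta_k)^{1/2}$. Then $\kappa_{k+1}=o(r_k)$ and $r_k=o(\delta_k)$. Choose points $x'=x+r_kv+o(r_k)$ in $S$. There are integers $n_j$ with

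$$
\kappa_j\Delta B_j=(-1)^j\Delta t+\delta_jn_j,\qquad\text{and}\qquad \sum_{l>j}\kappa_l|\Delta B_l|\le8\kappa_{j+1}\le\delta_j/2 .
$$

If the first nonzero $n_j$ had $j\le k$, then $|\Delta y|+|\Delta t|\ge\delta_j/2\ge\delta_k/2$. This is impossible for large $k$. Consequently,

$$
\Delta y=\Delta t\sum_{j=1}^k(-1)^j+o(r_k).
$$

Even $k$ give $v_y=0$, and odd $k$ give $v_y=-v_t$. Thus $v_t=0$.

This argument does not involve $z$, so it also applies to the projection of $S$ onto the $(y,t)$-plane. There, take the objectives $\eta_1y-\gamma_1t$ and $-\eta_2y-\gamma_2t$, with all four coefficients positive. A positive combination of them equals $-t$. Hence every point with $t=b$ is a solution, and (CQ2) fails at it.

## 3 Generic Boundedness in Higher Dimensions

We now take $p=1$ and determine the order of regularity that makes (CQ1) generic.

**Theorem 3.1** *Let $p=1$ and let $S\subseteq\mathbb R^n$ be closed.*

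(a) *If $n\ge4$, the data are linear and $S$ has order $2(n-2)/(n-1)$, then (CQ1) is generic.*

(b) *If $n\ge2$, the objective is locally Lipschitz, and $S$ and all $g_j$ have order $2n/(n+1)$, then (CQ1) is generic.*

(c) *Neither exponent can be lowered, even with one constraint. For $n\ge4$ and $1<s<2(n-2)/(n-1)$, there is an example with linear data and a closed $C^{1,s-1}$ submanifold $S$. For $n\ge2$ and $1<s<2n/(n+1)$, there is an example with $S=\mathbb R^n$ and $C^{1,s-1}$ functions. In each example, for every $(a,b)$ in a nonempty open set, (CQ1) fails at a global solution $x$. Moreover, $\Lambda(K,x)=\{1\}\times[0,\infty)$ for all upper convexificators and all closed convex cones $K\subseteq T(S,x)$.*

The proof rests on a measure estimate and a matching construction.

**Lemma 3.1** *Let $d\ge2$, $s=2d/(d+1)$ and $L>0$. Let $\Gamma\subseteq\mathbb R^d\times\mathbb R^d\times\mathbb R$ be a set of triples $(y,a,t)$, any two of which satisfy*

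$$
|t-t'|\le L|y-y'|^s,\qquad\langle a-a',y-y'\rangle\ge-L|t-t'|. \tag{5}
$$

*Then the projection of $\Gamma$ onto the $(a,t)$-space is null.*

*Proof* We may assume that $\Gamma$ is bounded and, since (5) passes to the closure, compact. Let $|a|\le R$ on $\Gamma$, and let $D$ be the projection of $\Gamma$ onto the $y$-space. By (5), $t=G(y)$ for a function $G$ on $D$. For $X\subseteq D$, put
$$Z(X)=\{(a,t)\mid(y,a,t)\in\Gamma\text{ for some }y\in X\}.$$
Below, $C$ denotes constants depending only on $d$.

Let $X\subseteq D$ be compact, and let $\eta,r_0>0$. Suppose that $|G(y)-G(y')|\le\eta|y-y'|^s$ for all $y,y'\in X$ with $|y-y'|\le r_0$. We claim that

$$
|Z(X)|\le CL^d\eta^{d+1}|X|. \tag{6}
$$

For small $r>0$, put $M=9L\eta r^{s-2}$. Note that $M\to\infty$ as $r\to0$. Consider the closed cubes $Q$ of a grid of mesh $r$ that meet $X$. Let $y_Q$ be the center of $Q$, and let $P_Q$ be the compact set of all $a$ that occur in $\Gamma$ with some $y\in Q\cap X$. Then

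$$
|Z(X)|\le\eta(\sqrt d\,r)^s\sum_Q|P_Q|. \tag{7}
$$

We show that the translates $P_Q+My_Q$ have bounded overlap. Suppose that those of $Q$ and $Q'$ meet and that $h=|y_Q-y_{Q'}|\ge2\sqrt d\,r$. The corresponding triples satisfy

$$
a-a'=-M(y_Q-y_{Q'}),\qquad|(y-y')-(y_Q-y_{Q'})|\le h/2 .
$$

In particular, $|y-y'|\le2h\le4R/M\le r_0$ for small $r$. By (5),

$$
Mh^2/2\le-\langle a-a',y-y'\rangle\le L\eta(2h)^s\le4L\eta h^s .
$$

This gives $M\le8L\eta h^{s-2}\le8L\eta r^{s-2}$, a contradiction. Thus no point lies in more than $C$ translates.

All the translates lie in $MX_r$, where $X_r$ is the closed $(\sqrt d\,r+R/M)$-neighborhood of $X$. Hence $\sum_Q|P_Q|\le CM^d|X_r|$. Since $s+d(s-2)=0$, inequality (7) gives $|Z(X)|\le CL^d\eta^{d+1}|X_r|$. Letting $r\to0$ proves (6).

It remains to make $\eta$ small on most of $D$. Fix a positive integer $k$, and put

$$
D_m=\{y\in D\mid\operatorname{dist}(w,D)\le|w-y|/k\text{ whenever }|w-y|\le1/m\}.
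$$

These compact sets increase with $m$, and their union contains every density point of $D$. So $|D\setminus D_m|\to0$.

Let $y,y'\in D_m$ with $h=|y-y'|\le1/m$. Divide the segment from $y$ to $y'$ into $k$ equal parts, and move each division point to a nearest point of $D$. Consecutive points are then at most $3h/k$ apart, so
$$|G(y)-G(y')|\le kL(3h/k)^s.$$
Thus (6) applies to $D_m$ with $\eta=3^sLk^{1-s}$. It also applies to $D\setminus D_m$ with $\eta=L$, because this set is an increasing union of compact sets. Therefore,

$$
|Z(D)|\le CL^d(3^sLk^{1-s})^{d+1}|D|+CL^{2d+1}|D\setminus D_m|.
$$

Let $m\to\infty$ and then $k\to\infty$. Since $s>1$, we obtain $|Z(D)|=0$. □

**Lemma 3.2** *Let $d\ge2$ and $1<s<2d/(d+1)$. There are $f,g\in C^{1,s-1}(\mathbb R^d)$ such that, for all $a\in[-1,1]^d$ and $b\in[0,1]$, the function $f-\langle a,\cdot\rangle$ has a global minimizer $y^*$ on $\{g\le b\}$ with*

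$$
g(y^*)=b,\qquad\nabla g(y^*)=0,\qquad\nabla f(y^*)=a. \tag{8}
$$

*Proof* For an integer $m\ge2$, put

$$
N=m^d,\qquad\theta=m^{-(d-1)/2},\qquad\kappa=\frac1{11m},\qquad\rho=\kappa\theta,\qquad\omega=\frac1{2N}.
$$

Since $s(d+1)/2<d$, we can fix $m$ so large that

$$
\rho\theta=\kappa\theta^2=\frac1{11N}<\omega<\frac1N\le\rho^s. \tag{9}
$$

In particular, $\theta\le\rho^{s-1}$. Below, constants $C$ may depend on $d$, $s$ and $m$.

*Step 1: The critical set.* Let $\mathcal B$ be the set of sequences $B=(B_k)_{k\ge1}$, with $B_k\in(\theta^k/m)\mathbb Z^d$, for which some $\xi\in[-1,1]^d$ satisfies
$$|B_k-\xi|_\infty\le\theta^k\qquad\forall k.$$
The vector $\xi=\xi(B)$ is the limit of the sequence, and $\mathcal B$ is compact in the product topology.

The lattice $(\theta^k/m)\mathbb Z^d$ consists of $N$ cosets of $\theta^k\mathbb Z^d$. Number them $0,\dots,N-1$, and let the *digit* $\nu_k$ be the number of the coset containing $B_k$. Define

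$$
Y(B)=\sum_k\kappa^kB_k,\qquad\tau(B)=\sum_k\nu_kN^{-k},\qquad R(B)=d\sum_k\nu_k\omega^k,
$$

$$
F(B)=\frac12\sum_k\kappa^k|B_k|^2-R(B),\qquad Q_a(B)=\frac12\sum_k\kappa^k|B_k-a|^2 .
$$

With $\chi(a)=\frac12|a|^2\sum_k\kappa^k$, we have

$$
F(B)-\langle a,Y(B)\rangle=Q_a(B)-R(B)-\chi(a). \tag{10}
$$

Suppose that $B$ and $B'$ first differ at $k$, and put $h=|B_k-B_k'|_\infty\ge\theta^k/m$. For $l>k$, we have $|B_l-B_l'|_\infty\le h+4\theta^k\le5mh$. Since $5m\kappa/(1-\kappa)\le1/2$, it follows that

$$
|Y-Y'|\ge\kappa^kh/2\ge\rho^k/(2m). \tag{11}
$$

Thus $Y$ is injective. Its image $E$ is compact.

For the same pair, $|\tau-\tau'|\le N^{1-k}$ and $|\xi-\xi'|_\infty\le2\theta^{k-1}$. For $l\ge k$, both $B_l$ and $B_l'$ lie within $3\theta^{k-1}$ of $\xi$ in the maximum norm. So (10), with $a=\xi$, gives
$$|F'-F-\langle\xi,Y'-Y\rangle|\le C(\kappa^k\theta^{2k}+\omega^k).$$
By (9) and (11),

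$$
|\tau-\tau'|+|F'-F-\langle\xi,Y'-Y\rangle|\le C|Y-Y'|^s,\qquad|\xi-\xi'|\le C|Y-Y'|^{s-1}. \tag{12}
$$

*Step 2: Extension.* We use two results from Ref. [12], Chap. VI. By Whitney's extension theorem, the compatibility conditions (12) yield $C^{1,s-1}$ functions on $\mathbb R^d$, with globally Hölder gradients, whose values and gradients on $E$ are $(F,\xi)$ and $(\tau,0)$, respectively.

There is also a regularized distance $\psi$, comparable to $\operatorname{dist}(\cdot,E)$ and smooth off $E$, with $|\nabla\psi|\le C$ and $|\nabla^2\psi|\le C/\operatorname{dist}(\cdot,E)$. These bounds show that $\psi^s$ is of class $C^{1,s-1}$ and vanishes on $E$ together with its gradient.

Add large multiples of $\psi^s$ to the two extensions. For any prescribed $H>0$, we obtain $f$ and $g$ with unchanged values and gradients on $E$ such that

$$
g(y)\ge\tau(B),\qquad f(y)\ge F(B)+\langle\xi(B),y-Y(B)\rangle+H|y-Y(B)|^s \tag{13}
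$$

whenever $Y(B)$ is a point of $E$ nearest to $y$. Put $s'=s/(s-1)$. By Young's inequality, we can choose $H$ so that

$$
Hr^s-\sqrt d\,\delta r\ge-\big(\theta\delta/(2d)\big)^{s'}\qquad\forall r,\delta\ge0. \tag{14}
$$

*Step 3: Optimality.* Fix $a$ and $b$. For a digit sequence $\nu$, let $B^\nu_k$ be a point nearest to $a$ in the coset numbered $\nu_k$. Then $|B_k^\nu-a|_\infty\le\theta^k/2$, so $B^\nu\in\mathcal B$ and $\xi(B^\nu)=a$. Let $\nu^*$ be the lexicographically greatest base-$N$ expansion of $b$. The point $y^*=Y(B^{\nu^*})$ satisfies (8).

Let $g(y)\le b$, let $Y(B)$ be a point of $E$ nearest to $y$, and let $\nu$ be the digit sequence of $B$. By (13), $\tau(B)\le b$. Hence $\nu\le\nu^*$ lexicographically.

Put $\delta=|\xi(B)-a|_\infty\le2$. We claim that

$$
Q_a(B)-Q_a(B^\nu)\ge\big(\theta\delta/(2d)\big)^{s'}. \tag{15}
$$

The difference on the left is nonnegative term by term, so we may assume $\delta>0$. Let $l\ge1$ be the least index with $\theta^l\le\delta/(2d)$. Then
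$$\theta^l>\theta\delta/(2d),\qquad|B_l-a|\ge(2d-1)\theta^l,\qquad|B_l^\nu-a|^2\le d\theta^{2l}/4.$$
So the $l$th term is at least $(\kappa\theta^2)^l$. Since $\theta\le\rho^{s-1}$, we have $\kappa\theta^2=\rho\theta\ge\theta^{s'}$, and (15) follows.

Combining (10) with (13)–(15), we obtain

$$
f(y)-\langle a,y\rangle\ge Q_a(B^\nu)-R(B^\nu)-\chi(a). \tag{16}
$$

If $\nu=\nu^*$, the right-hand side equals $f(y^*)-\langle a,y^*\rangle$. Otherwise, $\nu_k<\nu_k^*$ at the first index $k$ where the digits differ. Then

$$
R(B^{\nu^*})-R(B^\nu)\ge d\omega^k\Big(1-\frac{(N-1)\omega}{1-\omega}\Big)\ge\frac d2\,\omega^k,
$$

whereas

$$
Q_a(B^{\nu^*})-Q_a(B^\nu)\le\frac d8\sum_{l\ge k}(\kappa\theta^2)^l\le\frac d4\,\omega^k .
$$

In this case the right-hand side of (16) exceeds $f(y^*)-\langle a,y^*\rangle$. Thus $y^*$ is a global minimizer. □

*Proof of Theorem 3.1* Let $s$ be the exponent in (a) or (b), and suppose that (1) fails at a solution $x$. Then the Lipschitz function $\max_{j\in J(x)}g_j'(x;\cdot)$ is nonnegative on $T(S,x)$. By Definition 1.1(b) and (c), there are an integer $L$ and a closed rational ball $U$ containing $x$ such that

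$$
\max_{j\in J(x)}[g_j(x')-g_j(x)]\ge-L|x'-x|^s\qquad\forall x'\in S\cap U. \tag{17}
$$

We take $U$ so small that $x$ is a global solution within $U$ and the inactive constraints hold throughout $U$. By Fubini's theorem, it suffices to fix $b$ and consider the right-hand sides $b+t\mathbf 1$.

(a) As in Theorem 2.1, fix an active set whose constraints are independent, and form the space $\Pi$ of (3). If $\dim\Pi\le3$, apply Theorem 2.1(a) to $S\cap\Pi$.

Otherwise put $d=\dim\Pi-2$, and use coordinates $(y,z,t)\in\mathbb R^d\times\mathbb R\times\mathbb R$ on $\Pi$. Fix the coefficients of $z$ and $t$ in the objective, the first being nonzero. After redefining $z$, the objective is $z-\langle a,y\rangle$ up to a constant, with $a\in\mathbb R^d$.

Apply Lemma 1.1 on $S\cap\Pi\cap U$ with $h=z$ and $G=t$. Outside a null set of $(a,t)$, the solution satisfies (2) for some integer $\lambda\ge|a|$. Fix $(U,L,\lambda)$, and compare two solutions at which (1) fails. Using (17) and (2) in both orders gives

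$$
|t-t'|\le L|x-x'|^s,\qquad\langle a-a',y-y'\rangle\ge-2\lambda|t-t'|,
$$

$$
|z-z'|\le\lambda(|y-y'|+|t-t'|).
$$

Since $s>1$, the first and third inequalities imply $|x-x'|\le C|y-y'|$ when $|x-x'|$ is sufficiently small. Moreover, $2d/(d+1)\le s$, because $d\le n-2$. After dividing $U$ into finitely many small pieces and enlarging the constant, we can therefore apply Lemma 3.1. Taking the union over the countably many $(U,L,\lambda)$ proves (a).

(b) Put $G=\max_j(g_j-b_j)$. At a solution where (1) fails, $G(x)=t$, and (17) gives
$$G(x')\ge G(x)-L|x'-x|^s\qquad\forall x'\in S\cap U.$$
Apply Lemma 1.1 on $S\cap U$ with $h=f_1$ and $y(x)=x$. For fixed $(U,L,\lambda)$, any two of the resulting triples $(x,a,t)$ satisfy
$$|t-t'|\le L|x-x'|^s,\qquad\langle a-a',x-x'\rangle\ge-2\lambda|t-t'|.$$
Lemma 3.1 with $d=n$ and a countable union prove (b).

(c) For the nonlinear example, take Lemma 3.2 with $d=n$. By (8), (CQ1) fails at $y^*$ and every $\beta\ge0$ is a multiplier.

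For the linear example, take $d=n-2$ and
$$S=\{(y,f(y),g(y))\mid y\in\mathbb R^d\},$$
with the constraint $x_n\le b$. Let $b\in(0,1)$, and let the objective vector be $c=(c',c_{n-1},c_n)$, where $c_{n-1}>|c'|_\infty$ and $c_n<0$. Put $a=-c'/c_{n-1}$. On $S$, the objective equals
$$c_{n-1}\big(f(y)-\langle a,y\rangle\big)+c_ng(y).$$
The point $y^*$ minimizes both terms on $\{g\le b\}$. At the corresponding $x\in S$, (8) gives

$$
T(S,x)=A(S,x)=\{(w,\langle a,w\rangle,0)\mid w\in\mathbb R^d\}.
$$

Both $c$ and the constraint gradient are orthogonal to this space. Hence (CQ1) fails, and every $\beta\ge0$ is a multiplier for every $K\subseteq T(S,x)$.

In both examples the gradients lie in the convex hulls of all upper convexificators, so the conclusions hold for every choice. □

Theorem 3.1 is confined to one objective, and we do not determine the critical orders for several objectives. Also, throughout the paper the constraints are perturbed only in their right-hand sides.

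Finally, Theorem 3.1(b) depends on the freedom, provided by Ref. [4], to use convexificators smaller than the Clarke subdifferential. Example 3.2 of that paper shows that this freedom matters at an individual solution. The next example shows that it can matter for a set of perturbations of positive measure.

*Example 3.1* Let $D\subset[0,1]$ be a Cantor set of positive measure. On each bounded gap of $D$, of length $\ell$, let $\varphi$ be smooth and supported in the middle third, with $|\varphi|\le\ell^2$, $|\varphi'|\le1$, and $\varphi'=-1$ somewhere. Put $\varphi=0$ elsewhere. Then $|\varphi|\le9\operatorname{dist}(\cdot,D)^2$. Take

$$
S=\mathbb R^2,\qquad f(x)=x_2^2-x_1,\qquad g(x)=x_1+\varphi(x_1).
$$

The function $g$ has order $2$, so (CQ1) is generic by Theorem 3.1(b).

For $b\in D$ and $a=(a',a'')$ with $a'>-1$, the point $x=(b,a''/2)$ is a solution with $g(x)=b$. Points where $\nabla g=0$ accumulate at $x$, so the Clarke subdifferential of $g$ at $x$ contains $0$. With this subdifferential as the convexificator, (CQ1) therefore fails on a set of $(a,b)$ of positive measure.
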